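# THE HARDEST ONE-DIMENSIONAL SUBPROBLEM FOR NONLINEAR ESTIMATES: A THRESHOLD AT EXPONENT 1/2

Claude

*Autonomous unpublished manuscript*

An affine functional of a signal in a convex class is to be estimated, under squared error loss, from observations in Gaussian white noise. For affine estimates, Donoho and Liu showed that the hardest line segment in the class is exactly as difficult as the whole class. We ask whether this can remain true asymptotically when all estimates are allowed and the modulus of continuity $\omega(\varepsilon)$ is of order $\varepsilon^r$, $0<r<1$.

We prove that (1) if $r>1/2$, the ratio of the minimax risk to the risk of the hardest segment stays bounded away from 1 in every such class; (2) for every $r\le 1/2$, there is a class in which the ratio tends to 1 along a sequence of noise levels; and (3) for every $r\le1/6$, there is a class with $\omega(\varepsilon)\sim C\varepsilon^r$ in which it tends to 1 through all noise levels. In case (3) the Donoho–Liu lower bound is the exact asymptotic minimax risk. Whether (3) extends to $1/6<r\le1/2$ is left open.

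The classes in (2) and (3) are necessarily asymmetric. The position of the signal tells the statistician which segment is relevant, and only nonlinear estimates can use this information.

*Key words and phrases.* White noise model, modulus of continuity, minimax risk, hardest subproblem, bounded normal mean, asymmetric convex class.

## 1. Introduction

Suppose that a signal $f$ in a convex class $\mathbf F$ is observed in white noise of level $\sigma$, and that we want the value $T(f)$ of an affine functional. Let $R_A(\sigma)$ and $R_N(\sigma)$ be the minimax mean squared errors among affine estimates and among all estimates. Let
$$\omega(\varepsilon)=\sup\{|T(f)-T(f')|: f,f'\in\mathbf F,\ \|f-f'\|\le\varepsilon\}.$$

Donoho and Liu (1991), hereafter [DL], proved that $R_A$ is the largest affine minimax risk of a line segment in $\mathbf F$. When $\omega(\varepsilon)\sim C\varepsilon^r$, they obtained
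$$R_A(\sigma)\sim\xi_A(r)\,\frac{\omega^2(2\sigma)}4,\qquad \xi_A(r)=r^r(1-r)^{1-r},\tag{1.1}$$
$$R_N(\sigma)\ge(1+o(1))\,\xi_N(r)\,\frac{\omega^2(2\sigma)}4,\qquad \xi_N(r)=\sup_{\nu>0}\nu^{2r-2}\rho_N(\nu,1).\tag{1.2}$$
Here $\rho_N(\tau,\sigma)$ is the minimax risk for the mean of $N(\theta,\sigma^2)$ when $|\theta|\le\tau$. The bound (1.2) also comes from the hardest segment. The two constants agree when $r=1$, and they never differ by more than 25%.

This leaves a question about the method itself. *When $r<1$, can the hardest segment account for the whole nonlinear minimax risk?* We show that the answer changes at $r=1/2$.

1. For $1/2<r<1$, the constant in (1.2) can be raised by a factor depending only on $r$, for all convex classes at once. This range includes the exponents $2/3$ and $4/5$ of the hyperwedge and the parallelepiped in [DL].
2. For $0<r\le1/2$, there are classes with $\omega(\varepsilon)\asymp\varepsilon^r$ in which the hardest segment gives the exact asymptotic risk along a geometric sequence of noise levels.
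3. For $0<r\le1/6$, there are classes with $\omega(\varepsilon)\sim C\varepsilon^r$ in which (1.2) is an equality. An explicit estimate attains it.

The affine theory depends on $\mathbf F$ only through the differences $\mathbf F-\mathbf F$, so it does not distinguish a class from its symmetrization. Items 2 and 3 occur only in asymmetric classes.

## 2. Subproblems in the white noise model

We observe $Y=f+\sigma W$ in a real separable Hilbert space. Thus the variables $\langle\psi,Y\rangle$ are jointly normal, with means $\langle\psi,f\rangle$ and covariances $\sigma^2\langle\psi,\psi'\rangle$. An infinite-dimensional space of this kind may be identified with $L_2$ of an interval, which gives the model of [DL].

For a multiple $g$ of a difference of signals, $Tg$ denotes the linear part of $T$. By sufficiency, the minimax risk on the segment $f_0+[-g,g]$ is
$$\Big(\frac{Tg}{\|g\|}\Big)^2\rho_N(\|g\|,\sigma).$$
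Let $R_1(\sigma)$ be the supremum of this quantity over all segments in $\mathbf F$. Then $R_1\le R_N$, and [DL, (2.12)–(2.13)] obtain (1.2) as a lower bound on $R_1$.

**THEOREM 1.** *Let $0<r<1$.*

(a) *Let $\mathbf F$ be convex and $T$ affine, with $c_1\varepsilon^r\le\omega(\varepsilon)\le c_2\varepsilon^r$ for all small $\varepsilon$, where $c_1>0$. If $r>1/2$, then*
$$\liminf_{\sigma\to0}R_N(\sigma)/R_1(\sigma)\ge\mu>1,$$
*where $\mu$ depends only on $r$ and $c_2/c_1$. If $\mathbf F$ is centrosymmetric, the same holds for every $r\in(0,1)$.*

(b) *If $r\le1/2$, there are a bounded convex class and a linear functional with $\omega(\varepsilon)\asymp\varepsilon^r$, and a geometric sequence $\sigma_j\to0$, such that $R_N(\sigma_j)/R_1(\sigma_j)\to1$.*

For small exponents, neither the oscillation in $\omega$ nor the subsequence is needed.

**THEOREM 2.** *Let $0<r\le1/6$. There are a bounded convex class and a linear functional with $\omega(\varepsilon)\sim2(\varepsilon/2)^r$ and*
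$$R_N(\sigma)\sim R_1(\sigma)\sim\xi_N(r)\,\frac{\omega^2(2\sigma)}4\qquad(\sigma\to0).$$
*Moreover, $\xi_N(r)=s^rB(s)$, with $s$ and $B$ as in Section 3.1.*

Combining these theorems with (1.1) and (1.2) gives the largest possible gain from nonlinear estimation at small exponents.

**COROLLARY 3.** *Consider the supremum of $\limsup_{\sigma\to0}R_A/R_N$ over affine functionals on convex classes with $\omega(\varepsilon)\sim C\varepsilon^r$. It equals $\xi_A(r)/\xi_N(r)$ for $0<r\le1/6$. It is strictly smaller than $\xi_A(r)/\xi_N(r)$ for $1/2<r<1$.*

The value $1/2$ has a geometric explanation. Besides its hardest segment, the class contains a segment about $y$ times longer, along which $T$ has relative slope about $y^{r-1}$. Mixing the two with weights $1-1/y$ and $1/y$ produces a parallelogram inside the class. Shortening the first segment lowers the risk by a fraction of order $y^{-1}$. Uncertainty in the second direction raises it by a fraction of order $y^{2r-2}$. The second effect is of larger order precisely when $r>1/2$.

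Appendix A makes this argument rigorous and proves Theorem 1(a). Sections 3–5 prove the remaining assertions.

## 3. The extremal classes

From here through Section 5, $0<r\le1/2$ and $\beta=1-r$.

**3.1. Two-point quantities.** For $s>0$ let $U\sim N(s,s)$, and put
$$B=B(s)=E(1-\tanh U)^2,\qquad k=k(s)=B^{-1}E\operatorname{sech}^4U.$$
At unit noise level, the uniform prior on $\{-g,g\}$ has Bayes risk $(Tg)^2B(\|g\|^2)$. The following facts are proved in Appendix B.

**LEMMA 4.** *For every $s>0$,*
$$B\ge e^{-s},\qquad \max\Big(B,\frac{1+s}{1+2s}\Big)\le k\le1.\tag{3.1}$$
*There is an $s\le2^{-1/2}$ with $sk(s)=r$. For this $s$, put*
$$a=\sqrt s,\qquad q=1-sB(2-r),\qquad \Lambda^2=k^2-(2k-1)B.$$
*Then $0\le q<2B\beta$ and $0\le\Lambda^2\le1-B$. If $r=1/2$, then also $\Lambda^2a/k<B$.*

We fix these values, with $\Lambda\ge0$.

**3.2. One segment at each scale.** Let $\mathcal H=L_2((0,\infty),m)$, where
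$$m(du)=\frac{2r\sin\pi r}{\pi}\,u^{1-2r}\,du.$$
For integrable $f\in\mathcal H$, let $Tf=\int f\,dm$. For $x>0$ define
$$\psi_x(u)=\frac1{1+x^2u^2},\qquad g_x=\frac{x^{2-r}}r\,\psi_x.$$
Partial fractions and the formula $\int_0^\infty u^{-r}(1+u)^{-1}du=\pi/\sin\pi r$ give
$$T\psi_x=rx^{2r-2},\qquad\langle\psi_x,\psi_y\rangle=r\,\frac{x^{2r}-y^{2r}}{x^2-y^2},$$
with the limiting value when $x=y$. Hence $\|g_x\|=x$, $Tg_x=x^r$, $\|\psi_y\|=ry^{r-1}$, and
$$Tg_x-\langle\psi_y,g_x\rangle=\beta y^r\,\gamma\Big(\log\frac xy\Big),\qquad\gamma(t)=\frac{\sinh\beta t}{\beta\sinh t}.\tag{3.2}$$

We need two descriptions of $\gamma$:
$$\frac1{\gamma(t)}=\prod_{n\ge1}\Big(1+\frac{(1-\beta^2)t^2}{n^2\pi^2+\beta^2t^2}\Big),\qquad
\beta e^{r|t|}\gamma(t)=\frac{1-e^{-2\beta|t|}}{1-e^{-2|t|}}.\tag{3.3}$$
The first shows that $\gamma$ is even and decreases from $\gamma(0)=1$. The right side of the second increases with $|t|$ and is at most 1, by concavity of $u\mapsto u^\beta$. Therefore
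$$|(\log\gamma)'|\le r,\qquad e^{-r|t|}\le\gamma(t)\le e^{-r|t|}/\beta.\tag{3.4}$$

**3.3. Separating the midpoints.** Let $(e_j)$ be the standard basis of $\ell_2$. Given scales $1\ge x_1>x_2>\cdots$, define
$$\mathbf F=\operatorname{conv}\{e_j+g_{x_j},\ e_j-g_{x_j}:j\ge1\}\subset\ell_2\oplus\mathcal H,\tag{3.5}$$
and let $T$ ignore the $\ell_2$ component. The members of $\mathbf F$ are the finite sums
$$\sum_j\lambda_j(e_j+c_jg_{x_j}),\qquad \lambda_j\ge0,\quad\sum_j\lambda_j=1,\quad|c_j|\le1.$$

The $\mathcal H$ component of a difference of two members is $2g$, where $g=\sum\alpha_jg_{x_j}$ and $\sum|\alpha_j|\le1$. By (3.2),
$$|Tg|\le\inf_{y>0}\big(ry^{r-1}\|g\|+\beta y^r\big)=\|g\|^r.$$
Consequently
$$\omega(\varepsilon)\le2(\varepsilon/2)^r,\qquad\text{with equality at }\varepsilon=2x_j.\tag{3.6}$$

We use two sequences of scales. By (3.6) and monotonicity, $x_j=Q^{-j}$ with $Q>1$ gives $\omega(\varepsilon)\asymp\varepsilon^r$. The choice $x_j=e^{-\sqrt j}$ gives $\omega(\varepsilon)\sim2(\varepsilon/2)^r$.

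## 4. Calculations with the weights nearly known

In this section $\sigma=1$ and we use only the observation in $\mathcal H$. The signal is
$$f=\sum_j\lambda_jc_jg_{x_j},\qquad t_j=\log(x_j/a),\tag{4.1}$$
with weights and coefficients as above and arbitrary positive scales. Our estimate needs to know approximately just one number,
$$d=\sum_j\lambda_j\big(1-\gamma(t_j)\big).$$
It measures how much weight lies away from the scale $a$.

**PROPOSITION 5.** *Suppose that either*

(i) *all $t_j$ lie in $(\log Q)\mathbb Z$, where $Q$ is a sufficiently large constant depending on $r$; or*

(ii) *$r\le1/6$.*

*Then there are estimates $\delta_p$, $0<p\le1$, such that, for every $\varepsilon>0$ and every signal (4.1) with $p-\varepsilon\le d\le p$,*
$$E(\delta_p-Tf)^2\le s^r(B+2\varepsilon).\tag{4.2}$$
*For each $p_0>0$, the risk is bounded uniformly over $p\ge p_0$ and all signals (4.1).*

The rest of this section is the proof.

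**4.1. The estimate.** Put $D(u)=ku-\tanh u$. For $X>1$ with $\kappa=X^{-2\beta}/r<1$, define
$$v=\frac{s(\psi_a-\psi_{aX})}{\langle\psi_a-\psi_{aX},g_a\rangle},\qquad
\delta^X=\langle\psi_a,Y\rangle-a^rD(\langle v,Y\rangle).\tag{4.3}$$
Since $\psi_a=a^rkg_a$, the limit as $X\to\infty$ is the two-point Bayes rule $a^r\tanh\langle g_a,Y\rangle$. Subtracting $\psi_{aX}$ keeps long segments from displacing the argument of $D$ too far.

Write $L=\log X$ and $M=X^r\gamma(L)$. By (3.3), $1-X^{-2\beta}\le\beta M\le1$. By (3.2), the denominator in (4.3) is
$$a^r\beta(M-1)\ge a^rr(1-\kappa).$$
We have $\langle v,g_a\rangle=s$, so $v-g_a$ is the component of $v$ orthogonal to $g_a$. Only $\psi_{aX}$ contributes to this component, whence
$$\|v-g_a\|\le\frac{aX^{-\beta}}{1-\kappa}.\tag{4.4}$$

Put $w=\sum\lambda_jc_j\gamma(t_j)$. Then $|w|\le1-d$, and (3.2) gives
$$Tf-\langle\psi_a,f\rangle=a^r\beta w,\qquad
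|\langle v,f\rangle-sw|\le\frac{\sum_j\lambda_j|b(t_j)|}{k(1-\kappa)},\tag{4.5}$$
where
$$b(t)=\beta X^r\gamma(t-L)-\beta M\gamma(t).$$
Note that $b(0)=0$ and $|b|\le\max(\beta X^r,1)$.

**LEMMA 6.** *Suppose $|\langle v,f\rangle-sw|\le\Delta$ and $\|v-g_a\|\le\eta$. Put $\tau^2=\Delta^2+\eta^2$ and $\bar\tau^2=\Delta^2+3\eta^2$. Then*
$$E(\delta^X-Tf)^2\le s^r\{B+\Phi(1-|w|)\},$$
*where*
$$\Phi(z)=-2B\beta z+\big(\sqrt q\,z+\Lambda\tau+0.39\,\bar\tau^2\big)^2+\tfrac23B\bar\tau^3.$$

The proof is in Appendix B. The essential feature is that $\Phi(0)$ has no term linear in $\Delta$. This cancellation is the reason for choosing $sk=r$.

Given $p$, we shall choose $X$ and bounds $\Delta,\eta$ valid whenever $d\le p$, and check that
$$\Phi(p)\le0,\qquad\Phi(1)\le0.\tag{4.6}$$
Convexity then gives $\Phi\le0$ on $[p,1]$. For $\max(0,p-\varepsilon)\le z\le p$, we have $\Phi(z)\le\Phi(p)+2\varepsilon$. Since $1-|w|\ge d$, (4.2) follows.

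**4.2. Widely spaced scales.** Assume (i), and let $\gamma_Q=\gamma(\log Q)$, which tends to 0 as $Q\to\infty$. If $d\le p$, the total weight on indices with $t_j\ne0$ is at most $p/(1-\gamma_Q)$.

For small $p$, take $X=2ak/p$. From (4.4) and (4.5), as $p\to0$ and $Q\to\infty$, we may take
$$\Delta=(1+o(1))\frac{\beta X^rp}{k},\qquad\eta=(1+o(1))aX^{-\beta}.$$
Thus $\tau^2$ and $\bar\tau^2$ are $O(p^{2\beta})$, and
$$\Phi(p)/p=-2B\beta+\Lambda^2\tau^2/p+o(1),\qquad\Phi(1)=q-2B\beta+o(1).$$
If $r<1/2$, then $\tau^2/p\to0$. If $r=1/2$, then $\tau^2/p\to a/k$. In both cases Lemma 4 makes the two limits negative. So there are $p_1>0$ and $Q_1$ such that (4.6) holds for all $p\le p_1$ and $Q\ge Q_1$.

For $p>p_1$, take $X=Q^{1/3}$. Every nonzero $t_j$ satisfies $|t_j-L|\ge2L$, so (3.4) gives
$$|b(t_j)|\le X^{-r}+\gamma_Q.$$
Hence we may take $\Delta,\eta\to0$ as $Q\to\infty$. Uniformly on $[p_1,1]$,
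$$\Phi(z)\to-2B\beta z+qz^2\le-(2B\beta-q)p_1<0.$$
Increasing $Q$ gives (4.6) for these $p$ too. In both ranges we set $\delta_p=\delta^X$.

**4.3. Arbitrary scales.** Assume (ii). From (3.1), $sk=r$ and Lemma 4,
$$s\le0.195,\qquad k\ge0.859,\qquad B\ge0.82,\qquad\Lambda\le0.425.$$

For $p\ge1/64$, take $\delta_p=\langle\psi_a,Y\rangle$. Its risk is at most $s^r\{\beta^2(1-d)^2+rk\}$. Since $1/(1+s)\le k\le1$,
$$\beta^2+rk=1-2sk+s(1+s)k^2\le1-s+s^2.$$
Using $B\ge e^{-s}$, we get
$$\beta^2+rk-B\le\frac{s^2}2+\frac{s^3}6<0.021<\beta^2\Big(1-\Big(\frac{63}{64}\Big)^2\Big).$$
This proves (4.2) for such $p$.

For $p<1/64$, we first bound $b$. Put $G(t)=e^{r|t|}\gamma(t)-1$. By (3.4), $\gamma\le1$ and $e^r\le1/\beta$,
$$0\le G(t)\le(r/\beta)\min(1,|t|).$$
For $|t|\le1$, the product in (3.3) gives
$$1/\gamma(t)\ge1+(1-\beta^2)t^2\sum_{n\ge1}\frac1{n^2\pi^2+1}\ge1+0.277\,rt^2.$$
It follows that $1-\gamma(t)\ge(r/4)\min(1,t^2)$ for all $t$. As $2\sqrt r/\beta<1$, we obtain $G\le\sqrt{1-\gamma}$.

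Now write $b=\beta M(\Gamma-\gamma)$, where $\Gamma(t)=\gamma(t-L)/\gamma(L)$. By (3.4), $e^{-r|t|}\le\Gamma(t)\le e^{r|t|}$. Thus $\gamma-\Gamma\le G$, while
$$\Gamma-\gamma=(\Gamma\gamma-1)+(1+\Gamma)(1-\gamma)\le G+(1+\Gamma)(1-\gamma).$$
Since $\beta M\le1$ and $\beta M\Gamma\le X^r$,
$$|b|\le\sqrt{1-\gamma}+(1+X^r)(1-\gamma).\tag{4.7}$$

Take $\delta_p=\delta^X$ with $X^r=p^{-1/6}\ge2$. Then
$$\kappa\le r^{-1}4^{1-1/r}<0.006,\qquad X^{-\beta}\le p^{5/6}\le\sqrt p/4.$$
If $d\le p$, (4.7) and Jensen's inequality give
$$\sum_j\lambda_j|b(t_j)|\le\sqrt p+p+p^{5/6}\le1.375\sqrt p.$$
So we may use $\Delta=1.62\sqrt p$ and $\eta=0.12\sqrt p$. These give
$$\tau\le\bar\tau\le1.64\sqrt p\le0.205,\qquad\Lambda\tau+0.39\,\bar\tau^2\le0.83\sqrt p.$$
Using $q\le1$, $2\beta\ge5/3$ and $B\ge0.82$,
$$\Phi(p)/p\le(0.125+0.83)^2-B(5/3-0.37)<0,$$
$$\Phi(1)\le(1.104)^2-B(5/3-0.006)<0.$$
This is (4.6).

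Finally, for $p\ge p_0$, every choice of $X$ above lies in a compact subset of $\{X:\kappa<1\}$. By (4.4), (4.5) and Lemma 6, the risks are then bounded whatever the value of $d$. The same is true of the affine estimate. Proposition 5 is proved. □

## 5. Application to the full class

We return to (3.5) at noise level $\sigma$. Use either $x_j=Q^{-j}$, with $Q$ as in Proposition 5 and $\sigma$ restricted to the sequence $\sigma_i=Q^{-i}/a$, or $x_j=e^{-\sqrt j}$, with $r\le1/6$ and $\sigma$ unrestricted.

The vectors $g_x/\sigma$ have the same inner products as the vectors $g_{x/\sigma}$, and $Tg_x=\sigma^rTg_{x/\sigma}$. So Proposition 5 applies with
$$t_j=\log\frac{x_j}{a\sigma},$$
and with all risks multiplied by $\sigma^{2r}$.

The $\ell_2$ observations are $Y_j=\lambda_j+\sigma Z_j$, with $Z_j$ independent standard normal. They are independent of the observation in $\mathcal H$. The statistic
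$$\hat d=1-\sum_j\gamma(t_j)Y_j$$
is unbiased for $d$. By (3.4), for either sequence of scales its variance is
$$\sigma^2\sum_j\gamma(t_j)^2=O\big(\sigma^2\log(1/\sigma)\big).$$

Fix $\varepsilon\in(0,1)$. Let $\hat p$ be $\hat d+\varepsilon/2$ truncated to $[\varepsilon/2,1]$, and use the rescaled estimate $\delta_{\hat p}$. On the event $|\hat d-d|\le\varepsilon/2$, we have $\hat p-\varepsilon\le d\le\hat p$, so (4.2) applies conditionally. The complementary event has probability tending to 0 uniformly over $\mathbf F$. On it, the conditional risk is at most a constant, depending on $\varepsilon$, times $\sigma^{2r}$. Letting $\sigma\to0$ and then $\varepsilon\to0$ gives
$$\limsup\sigma^{-2r}R_N(\sigma)\le s^rB.\tag{5.1}$$

In both cases we can choose $j$ with $x_j/\sigma\to a$. The two-point prior on the $j$th segment shows that
$$R_1(\sigma)\ge x_j^{2r}B(x_j^2/\sigma^2)=(1+o(1))s^rB\sigma^{2r}.\tag{5.2}$$
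Together, (5.1) and (5.2) prove Theorem 1(b).

For $x_j=e^{-\sqrt j}$, we also have $\omega^2(2\sigma)/4\sim\sigma^{2r}$. Then (1.2) and (5.1) give $\xi_N(r)\le s^rB$. Taking $\nu=a$ in the definition of $\xi_N$ gives the reverse inequality. This proves Theorem 2. □

## 6. Discussion

**6.1. Relation to other work.** Ibragimov and Has'minskii (1984) found the linear minimax risk for symmetric classes and bounded the possible nonlinear improvement. [DL] removed the symmetry assumption, and Donoho (1994) treated further losses. The factor 1.25 comes from the bounded normal mean; see Donoho, Liu and MacGibbon (1990). Sacks and Strawderman (1982) showed in particular problems that linear minimax estimates can be improved. Their result concerns the upper end of the interval $[R_1,R_A]$, and ours concerns the lower end.

Cai and Low (2003) give precise affine asymptotics for a wider family of moduli. Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) show, in Gaussian and other models, that two-point bounds are correct within absolute factors. These results do not decide whether the factor for segments can be 1. We know of no earlier convex problem with $\omega(\varepsilon)\sim C\varepsilon^r$, $0<r<1$, in which the nonlinear minimax constant for squared error has been evaluated exactly.

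Two of our ingredients are classical. The hyperbolic tangent rule and its minimaxity on short intervals are studied by Casella and Strawderman (1981). The functions $g_x$ are, after a Fourier transform and a change of variable, extremal functions for quadratic Sobolev classes, as in [DL, Section 4.3] with $p=2$. The new steps are to give these segments distinct observable midpoints and to control the risk on all their convex combinations.

**6.2. What is not proved.** The threshold $1/2$ is sharp for moduli of order $\varepsilon^r$ and attainment along a subsequence. For $\omega(\varepsilon)\sim C\varepsilon^r$, we have not settled the range $1/6<r\le1/2$. The number $1/6$ comes from the estimates for neighbouring scales in Section 4.3, and we do not claim that it is best possible.

The classes (3.5) are built for the purpose of attaining the bound. We have not evaluated the nonlinear risk of the usual smoothness classes, and we have treated only white noise and squared error.

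## APPENDIX A

### Proof of Theorem 1(a)

**A.1. Normalization.** Multiply $T$ by a constant so that $h(x)=\omega(2x)/2$ satisfies
$$x^r\le h(x)\le Kx^r,\qquad K=c_2/c_1,$$
for small $x$. Divide the signal by $\sigma$ and the functional by $\sigma^r$. The noise level is now 1, and these inequalities hold for $x\le x_\sigma$, where $x_\sigma\to\infty$. Convexity makes $h(x)/x$ nonincreasing, so $h(x)/x\le Kx_\sigma^{r-1}$ for larger $x$. Below, $c,c',c''$ are positive constants depending only on $r$ and $K$.

A segment with $\|g\|=x$ and $Tg=H\ge0$ has risk at most $H^2\min(1,x^{-2})$. Also, $\rho_N(x,1)/x^2=\rho_N(1,1/x)$ is nonincreasing. Therefore, for small $\sigma$,
$$\rho_N(1,1)\le R_1\le K^2,$$
and every segment with risk at least $R_1/2$ has $x,H\in[c,1/c]$. It suffices to bound $R_N-R_1$ below by a positive constant.

For each fixed $y$ and all sufficiently small $\sigma$, the class also contains a segment whose half-difference $g'$ satisfies
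$$\|g'\|\le y,\qquad Tg'\ge y^r/2.\tag{A.1}$$

**A.2. The case $r>1/2$.** Let $g$ be the half-difference of a segment with risk $R\ge R_1/2$. Fix $y\ge2$ and put
$$g_1=(1-1/y)g,\qquad g_2=g'/y,\qquad\vartheta=Tg_2\ge y^{r-1}/2.$$
By convexity, $\mathbf F$ contains a translate of
$$\{\theta g_1+ug_2:|\theta|\le1,\ |u|\le1\}.$$
We may take its centre, and the value of $T$ there, to be 0.

Give $\theta$ a least favourable prior $\pi$ for the segment $[-g_1,g_1]$. Its Bayes risk $R'$ is at least $(1-1/y)^2R$. Independently, let $u$ be uniform on $\{-1,1\}$.

Put $x=\|g_1\|$, $H=Tg_1$ and $S=\langle g_1,Y\rangle/x$. Let $\phi(S)$ be the posterior mean of $H\theta$ in the experiment with $u=0$. It is increasing and bounded in absolute value by $H$, and
$$\phi'(S)=Hx\operatorname{Var}(\theta\mid S).$$
For $|S|\le2$, the posterior density relative to $\pi$ is bounded below by a positive constant. Since $\operatorname{Var}_\pi\theta\ge R'/H^2$, it follows that
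$$\phi'\ge c'\quad\text{on }[-2,2].\tag{A.2}$$

Let $\eta=\langle g_1,g_2\rangle/x$, so that $|\eta|\le1$. The posterior mean of $T$ given $Y$ and $u$ is
$$m_u=u\vartheta+\phi(S-u\eta).$$
By sufficiency, project $Y$ on a plane containing $g_1$ and $g_2$, adjoining an independent noise coordinate if necessary. Let $p_u$ be its density given $u$. Decomposing the conditional variance of $T$ gives
$$R_N\ge R'+\int(m_1-m_{-1})^2\frac{p_1p_{-1}}{2(p_1+p_{-1})}.\tag{A.3}$$

We have $m_1-m_{-1}=2\vartheta-\chi(S)$, where $\chi(S)=\phi(S+\eta)-\phi(S-\eta)$. There are two cases.

If $|\eta|\ge2\vartheta/c'$, then (A.2) gives $|\chi|\ge4\vartheta$ on $[-1,1]$.

Otherwise, monotonicity of $\phi$ gives
$$\int|\chi(S)|\,dS\le4H|\eta|\le8H\vartheta/c'.$$
So $\{|\chi|>\vartheta\}$ has measure at most $8H/c'$.

In either case, $|m_1-m_{-1}|\ge\vartheta$ for $S$ in a set of measure at least 2 inside $[-1-4H/c',\,1+4H/c']$. Restrict the second coordinate to $[-1,1]$. On the resulting set both densities are bounded below by a constant independent of $y$, because all the means are bounded. Thus (A.3) yields
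$$R_N\ge(1-1/y)^2R+c''y^{2r-2}.$$
Letting $R$ tend to $R_1$,
$$R_N-R_1\ge c''y^{2r-2}-2K^2/y.$$
For $r>1/2$, the right side is positive for a sufficiently large $y$ depending only on $r$ and $K$.

**A.3. The centrosymmetric case.** Now all segments can be centred at the centre of $\mathbf F$. Take that centre, and the value of $T$ there, to be 0. Fix $y$ with $y^r/2\ge1/c+2K$, and choose $g'$ as in (A.1).

For small $\varepsilon$, take a segment with risk at least $R_1-\varepsilon$ and a least favourable prior on it. Let $P_\pi$ be the marginal law and $\delta_\pi$ the Bayes rule, so that $|\delta_\pi|\le1/c$. An estimate $\delta$ with maximum risk at most $R_1+\varepsilon$ must satisfy
$$\int(\delta-\delta_\pi)^2\,dP_\pi\le2\varepsilon.$$
By Jensen's inequality, $dP_{g'}/dP_\pi$ has second moment at most $\exp\{(y+1/c)^2\}$ under $P_\pi$. Cauchy–Schwarz then gives $E_{g'}|\delta-\delta_\pi|\le C\sqrt\varepsilon$, with $C$ depending only on $r$ and $K$.

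The root mean squared error of $\delta$ at $g'$ is therefore at least $2K-C\sqrt\varepsilon$. This exceeds $(K^2+\varepsilon)^{1/2}$ when $\varepsilon$ is a sufficiently small constant, a contradiction. □

## APPENDIX B

### Risk near a two-point problem

**B.1. Proof of Lemma 4.** Let $E_*$ denote expectation under the probability density proportional to $\operatorname{sech}(u)e^{-u^2/(2s)}$. This density is even and unimodal.

The density of $N(s,s)$ relative to $N(0,s)$ is $e^{u-s/2}$, and $(1-\tanh u)e^u=\operatorname{sech}u$. Hence, for integrable $F$,
$$E\{(1-\tanh U)F(U)\}=B\,E_*F,\qquad B=e^{-s/2}E\operatorname{sech}(\sqrt sZ),\tag{B.1}$$
where $Z$ is standard normal. The constant is identified as $B$ by taking $F=1-\tanh$. Taking $F=1+\tanh$ and $F=(1+\tanh)\operatorname{sech}^2$ gives
$$E\operatorname{sech}^2U=B,\qquad k=E_*\operatorname{sech}^2.\tag{B.2}$$

Thus $k\le1$. Also $kB=E\operatorname{sech}^4U\ge B^2$. The bound $B\ge e^{-s}$ follows from $\operatorname{sech}u\ge e^{-u^2/2}$ and Jensen's inequality. Integration by parts gives
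$$k=E_*\{\tanh u\,(\tanh u+u/s)\}\ge(1+1/s)(1-k),$$
which completes (3.1).

The function $sk(s)$ is continuous and tends to 0 with $s$. By (3.1), it is at least $1/2$ at $s=2^{-1/2}$. So the required $s$ exists.

By (B.2), $q=E(1-s\operatorname{sech}^2U)^2\ge0$. Since $r\le1/2$ and $0<s\le2^{-1/2}$,
$$2B\beta-q=B\{2-2r+s(2-r)\}-1\ge e^{-s}(1+3s/2)-1>0.$$
Next,
$$\Lambda^2=(k-B)^2+B(1-B)=1-B-(1-k)(1+k-2B),$$
which lies in $[0,1-B]$.

If $r=1/2$, then $k=1/(2s)$ and $1/2\le s\le2^{-1/2}$. The inequality $\Lambda^2a/k<B$ is equivalent to
$$B\{2a+4s(1-s)\}>1.$$
The left side is at least $0.49(1.41+0.82)>1$. □

**B.2. Proof of Lemma 6.** The estimate is odd in $Y$, so we may assume $w\ge0$. Put
$$z=1-w,\qquad U=s+\langle g_a,W\rangle,\qquad\zeta=\langle v,f\rangle-sw+\langle v-g_a,W\rangle.$$
Then $U\sim N(s,s)$, and $\zeta$ is normal and independent of $U$. Moreover, $E\zeta^2\le\tau^2$ and $E\zeta^4\le\bar\tau^4$.

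We have $\langle v,Y\rangle=U-sz+\zeta$. From (4.5), $\psi_a=a^rkg_a$ and $\beta+sk=1$,
$$a^{-r}(Tf-\delta^X)=1-\tanh U+V,\qquad V=-\beta z+D(U-sz+\zeta)-D(U).\tag{B.3}$$

*The cross term.* Let $J(h)=E_*D(u+h)$. This function is odd, and
$$J'(h)=k-E_*\operatorname{sech}^2(u+h).$$
The convolution of two even unimodal functions is largest at 0. Thus (B.2) gives $J'\ge0$ and $J'(0)=0$. Also $J''(0)=0$ and $|J'''|\le\sup|\tanh'''|=2$. Therefore
$$J(\zeta-sz)\le J(\zeta)\le|\zeta|^3/3.$$
By (B.1),
$$2E\{(1-\tanh U)V\}\le-2B\beta z+\tfrac23B\bar\tau^3.\tag{B.4}$$

*The square term.* Write $V=V_1+V_2$, where
$$V_1=-z\int_0^1\{1-s\operatorname{sech}^2(U-szh)\}\,dh,\qquad V_2=D(U-sz+\zeta)-D(U-sz).$$
If a function is even and increases with $|u|$, its expectation under $N(\theta,s)$ increases with $|\theta|$. The variables $U-szh$ have means in $[0,s]$. Applying this fact to $(1-s\operatorname{sech}^2u)^2$ gives
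$$(EV_1^2)^{1/2}\le\sqrt q\,z.$$
Since $\operatorname{sech}^4\le\operatorname{sech}^2$ and $k\ge1/2$, the same fact gives
$$ED'(U-sz)^2\le k^2-(2k-1)E\operatorname{sech}^2(U-sz)\le\Lambda^2.$$
Finally, $\frac12\sup|D''|=2/(3\sqrt3)<0.39$. Taylor's formula and independence yield
$$(EV_2^2)^{1/2}\le\Lambda\tau+0.39\,\bar\tau^2.$$
Square (B.3), take expectations, and use these bounds with (B.4). The lemma follows. □
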